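# Hardness of Minimizing the Ratio of Succinctly Represented Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The ratio of two monotone submodular functions on $n$ elements can be minimized within a factor $O(\sqrt n\log n)$, and polynomially many value queries cannot achieve $n^{1/2-\epsilon}$ (Bai et al., 2016). We ask how much an algorithm can gain by reading descriptions of the functions. Suppose both are matroid rank functions given by Boolean circuits. We show that no polynomial-time algorithm achieves $n^{1/3-\epsilon}$ unless NP = RP, and that no deterministic one achieves $n^{1/4-\epsilon}$ unless P = NP.

We obtain the optimal exponent $1/2$ for Turing machines whose time is polynomial in $n$ and grows with the circuit size at an exponent below two. This result assumes that satisfiability of polynomial-size circuits on $N$ variables cannot be decided by circuits of size $2^{N^{1-\Omega(1)}}$. The exponent $1/3$ extends to submodular cover, submodular knapsack and submodular normalized cuts, again for functions given by circuits.

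## 1. Introduction

Let $V$ be a ground set of $n$ elements. A function $f:2^V\to\mathbb R_+$ is *submodular* when $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$, and *monotone* when adding elements never decreases it. The *matroid rank functions* are the integer-valued monotone submodular functions with $f(X)\le|X|$.

Bai et al. (2016) introduced the problem of minimizing a ratio of submodular (RS) functions. We study the version in which the functions are part of the input:

$$\text{Problem 1: given circuits for } f \text{ and } g,\ \text{ solve }\ \min_{\emptyset\subset X\subseteq V}\frac{f(X)}{g(X)}.\tag{1}$$

We call this *succinct RS minimization* and write $S$ for the bit length of the input. The circuits are promised to compute monotone submodular functions that are positive on non-empty sets. An $\alpha$-approximation algorithm must return a set within a factor $\alpha$ of the optimum whenever the promise holds. A randomized algorithm must do so with probability at least $2/3$.

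The ELLIPSOIDAPPROX algorithm of Bai et al. achieves $O(\sqrt n\log n)$. Their lower bound of $n^{1/2-\epsilon}$ follows Goemans et al. (2009) and Svitkina & Fleischer (2011), and uses

$$g(X)=\min\{|X|,k\},\qquad f_R(X)=\min\{|X|,\ k,\ \beta+|X\setminus R|\},\tag{2}$$

where $R$ is a random set of size $k$. This bound applies only to algorithms restricted to value queries, since anyone who sees the formula for $f_R$ can read off $R$. It leaves open whether Problem 1 has a far better approximation.

### 1.1. Results

We prove the following bounds for every fixed $\epsilon>0$. In each of them, $f$ is a matroid rank function and $g(X)=\min\{|X|,k\}$.

| Algorithm | Cannot achieve | Unless | Theorem |
|---|---|---|---|
| Randomized polynomial time | $n^{1/3-\epsilon}$ | NP = RP | 4.2 |
| Deterministic polynomial time | $n^{1/4-\epsilon}$ | P = NP | 4.3 |
| Randomized multitape time $\mathrm{poly}(n)\,S^c$, with $c<2$ | $n^{1/2-\epsilon}$ | Polynomial-size Circuit-SAT on $N$ variables has circuits of size $2^{N^{1-\Omega(1)}}$ | 4.5 |

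The third class contains ELLIPSOIDAPPROX, so its exponent is optimal in that class. For unrestricted polynomial time we do not close the gap between $1/3$ and $1/2$. We also show that $1/(1-\kappa)$ is the best constant factor for curvature $\kappa$, for deterministic algorithms and unless P = NP.

### 1.2. Roadmap

Section 2 discusses earlier work and shows that one kind of hard instance serves for several problems. Section 3 constructs set families whose members can be recovered from a small fraction of their elements. Section 4 proves the three lower bounds. Section 5 treats normalized cuts, and Section 6 describes what remains open.

## 2. Connections to Related Problems

**Connections to covering problems:** The earlier computational lower bounds that we know come from coverage functions. Repeated ratio minimization solves Red-Blue Set Cover with a logarithmic loss, so hardness of that problem transfers to ours. It is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$ (Carr et al., 2000; Dinur & Safra, 2004). Under the average-case Hypergraph Dense versus Random conjecture, it is hard within $n^{1/4-\epsilon}$ (Chlamtáč et al., 2017; 2023). For Problem 1, Theorem 4.3 reaches this exponent from P ≠ NP, and Theorem 4.2 exceeds it. Our instances are not coverage functions, so we claim nothing new for Red-Blue Set Cover or the F-measure.

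**Connections to list decoding:** Dobzinski & Vondrák (2012) turned symmetry-gap lower bounds into computational ones by making the hidden set an encoding of the unique solution of a SAT instance. Their function is evaluated by list decoding the query. Theorems 4.2, 4.5 and 5.1 use this idea. For a polynomial factor, the exponent depends on the length and alphabet of the code. We concatenate the codes of Parvaresh & Vardy (2005) with a random inner code, in the manner of the binary codes of Guruswami & Rudra (2008). Theorem 4.3 removes the need for a unique solution by using the matroids of Balcan & Harvey (2011). Theorem 4.5 needs no efficient decoder, because it builds one recursively from the assumed approximation algorithm.

**Relation to SCSC, SCSK and curvature:** Iyer & Bilmes (2013) study the cover problem $\min\{f(X):g(X)\ge c\}$ (SCSC) and the knapsack problem $\max\{g(X):f(X)\le b\}$ (SCSK). A $[\sigma,\rho]$ algorithm may exceed the optimal or permitted value of $f$ by a factor $\sigma$. It must reach a $\rho$ fraction of the required or optimal value of $g$. The *curvature* of $f$ is $1-\min_v (f(V)-f(V\setminus v))/f(v)$. The following instances serve for all these settings.

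**Definition 2.1.** Let $1\le\beta<k$ and $g(X)=\min\{|X|,k\}$. A function $f$ is *$(k,\beta)$-planted* if it is a matroid rank function, $f\le g$, $f(v)=1$ for all $v$, and $f(R)\le\beta$ for some $R$ of size $k$. Its *gap* is $G=k/\beta$. A *certificate* is a set $X$ with $f(X)<g(X)$.

**Lemma 2.2.** *For a planted function with gap $G$, each of the following finds a certificate:*

1. *an $\alpha$-approximation for Problem 1 with $\alpha<G$;*
2. *a $[\sigma,\rho]$ algorithm for SCSC or SCSK with $\sigma/\rho<G$;*
3. *an $\alpha$-approximation for instances of Problem 1 with both curvatures at most a rational $\kappa\in(0,1)$, where $\alpha<1/(1-\kappa+\kappa/G)$.*

*Proof.* In the first case the output has ratio at most $\alpha/G<1$. In the second, take $c=k$ or $b=\beta$. The output then satisfies $f(X)\le\sigma\beta<\rho k\le g(X)$.

In the third case we mix with a modular function, as in Iyer et al. (2013). Both $\kappa f(X)+(1-\kappa)|X|$ and $\kappa g(X)+(1-\kappa)|X|$ have curvature at most $\kappa$. Their ratio at $R$ is at most $1-\kappa+\kappa/G$. The output therefore has ratio below $1$, which means $f(X)<g(X)$. □

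Our reductions always produce $f=g$ from an unsatisfiable instance, so a certificate proves satisfiability.

## 3. List Decoding Algorithms for Planted Sets

We consider three cases, according to the message length and the alphabet size. The third combines the first two.

### 3.1. Short Messages and Small Alphabets

Let $\Sigma$ be a finite set of symbols, let $m,q$ be positive integers, and let $\theta\in(0,1]$. Put $\lambda=\lceil\log_2|\Sigma|\rceil+2$. A table $\pi:\Sigma\times[m]\to[q]$ assigns to each $w\in\Sigma$ the set

$$C_w=\{(j,\pi(w,j)):j\in[m]\}.$$

Call $w$ *heavy* for $Y\subseteq[m]\times[q]$ if

$$|Y\cap C_w|>(1+\theta)\frac{|Y|}{q}+\frac{\lambda}{\theta}.\tag{3}$$

Call $\pi$ *good* if every $Y$ has fewer than $mq$ heavy symbols.

**Lemma 3.1.** *If the entries of $\pi$ are uniform and $m^2q$-wise independent, then $\pi$ is good with probability at least $1/2$.*

*Proof.* Fix $Y$ and $w$. Then $Z=|Y\cap C_w|$ is a sum of independent indicators, and its mean is $\mu=|Y|/q$. Since $e^\theta-1\le\theta+\theta^2$, we have $\mathbb E\,e^{\theta Z}\le e^{\theta(1+\theta)\mu}$. By Markov's inequality, $w$ is heavy with probability at most $e^{-\lambda}\le1/(4|\Sigma|)$.

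These events are independent for any $mq$ distinct symbols. A union bound over $Y$ and the symbols bounds the failure probability by

$$2^{mq}\,|\Sigma|^{mq}\,(4|\Sigma|)^{-mq}=2^{-mq}.\qquad\square$$

### 3.2. Long Messages and Large Alphabets

Fix an integer $t\ge4$. For messages of $N$ bits, let $h$ be the least power of two with $h\ge N$. Set

$$r=h^t,\qquad s=3t+1,\qquad \mathbb F=\mathbb F_r,\qquad \Sigma=\mathbb F^s.$$

Note that $|\Sigma|$ is polynomial in $N$ and that $\lambda=st\log_2h+2$. We take $N$ large enough in terms of $t$ that

$$4+\lambda+shN\le h^3.\tag{4}$$

Construct an irreducible $E\in\mathbb F[Z]$ of degree $N$, which takes polynomial time in characteristic two (Shoup, 1990). For $a\in\{0,1\}^N$, let

$$p_a=\sum_{j=1}^N a_jZ^{j-1},\qquad p_{a,i}=p_a^{h^i}\bmod E.$$

The Parvaresh–Vardy encoding of $a$ has at position $u\in\mathbb F$ the symbol

$$w_a(u)=(p_{a,0}(u),\dots,p_{a,s-1}(u))\in\Sigma.$$

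The next lemma is a special case of the known decoder (Parvaresh & Vardy, 2005; Guruswami et al., 2009). We include its short proof.

**Lemma 3.2.** *Given $T\subseteq\Sigma$ with $|T|<h^s$, one can compute in time $\mathrm{poly}(N)$ a list containing every $a$ for which $w_a(u)\in T$ at $shN$ or more positions $u$.*

*Proof.* Solve a linear system for a non-zero $Q\in\mathbb F[Y_0,\dots,Y_{s-1}]$ that vanishes on $T$ and has degree less than $h$ in each variable. A solution exists because there are $h^s>|T|$ coefficients. The polynomial

$$Q^*(Y)=Q(Y,Y^h,\dots,Y^{h^{s-1}})$$

has degree less than $h^s$. It is non-zero because base-$h$ expansions are unique.

For $a$ as in the statement, $Q(p_{a,0},\dots,p_{a,s-1})\in\mathbb F[Z]$ has degree less than $shN$ and at least $shN$ roots. It is therefore zero. Reducing modulo $E$ shows that $p_a$ is a root of $Q^*$ in the field $\mathbb F[Z]/(E)$. We find all roots in polynomial time (Berlekamp, 1970) and list those with coefficients in $\{0,1\}$. □

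### 3.3. Long Messages and Small Alphabets

Keep the parameters of Section 3.2, and let $\pi$ be a table for $\Sigma$ with $mq\le2r^2$. Define

$$V=\mathbb F\times[m]\times[q],\qquad R_a=\bigcup_{u\in\mathbb F}\{u\}\times C_{w_a(u)}.\tag{5}$$

Thus $n=rmq$ and $|R_a|=rm$. For $X\subseteq V$, write $X_u=\{(j,y):(u,j,y)\in X\}$.

**Algorithm 1** LIST$(X)$

1. By trying every symbol, compute the set $T$ of symbols that are heavy for some $X_u$.
2. If $|T|\ge h^s$, return the empty list.
3. Return the list that Lemma 3.2 gives for $T$.

**Theorem 3.3.** *Algorithm 1 runs in time $\mathrm{poly}(N)$. If $\pi$ is good, its output contains every $a$ with*

$$|X\cap R_a|>(1+\theta)\frac{|X|}{q}+\frac{r\lambda}{\theta}+m\,shN.\tag{6}$$

*Proof.* The time bound holds because $|\Sigma|$ and $n$ are polynomial in $N$. If $\pi$ is good, then $|T|<rmq\le2r^3\le h^s$, so the algorithm reaches Step 3.

Suppose $w_a(u)\in T$ at exactly $\ell$ positions. Each of them contributes at most $m$ to $|X\cap R_a|$. At every other position, $w_a(u)$ is not heavy for $X_u$. Summing over $u$ gives

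$$|X\cap R_a|\le m\ell+(1+\theta)\frac{|X|}{q}+\frac{r\lambda}{\theta}.$$

Hence (6) forces $\ell>shN$, and Lemma 3.2 lists $a$. □

## 4. Hardness of Succinct RS Minimization

We first show how to evaluate $f_R$ without knowing $R$. Let $\{R_a\}$ be a family of $k$-subsets of $V$, let $1\le\beta<k$ be an integer, and let $\psi(a)$ be a predicate. Call a listing procedure *complete* if, for every $X$ with $|X|\le2k$, its output contains all $a$ with $|X\cap R_a|>\beta$.

**Algorithm 2** Evaluation of $f(X)$

1. If $|X|>2k$, return $k$.
2. Run the listing procedure on $X$, and keep those $a$ that satisfy $\psi$.
3. Return the minimum of $g(X)$ and the values $\beta+|X\setminus R_a|$ for the retained $a$.

**Lemma 4.1.** *If $\psi$ has no solution, Algorithm 2 computes $g$. If $\psi$ has exactly one solution $a$ and the listing procedure is complete, it computes the function $f_{R_a}$ of (2), which is $(k,\beta)$-planted.*

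*Proof.* The first claim is immediate. For the second, suppose $\beta+|X\setminus R_a|<g(X)$. Then $|X\cap R_a|>\beta$ and $|X\setminus R_a|<k$. Thus $|X|<2k$, and $a$ is listed. On all other sets, both the algorithm and $f_{R_a}$ give $g(X)$.

Take the direct sum of the uniform matroid of rank $\beta$ on $R_a$ and the free matroid on $V\setminus R_a$, and truncate it to rank $k$. Its rank function is $f_{R_a}$. The other conditions of Definition 2.1 follow from (2). □

We also use the isolation theorem of Valiant & Vazirani (1986). Given a circuit $\phi$ with $N$ inputs, it adds random affine constraints over $\mathbb F_2$, using $O(N^2)$ gates. If $\phi$ is satisfiable, the resulting circuit $\phi'$ has exactly one solution with probability at least $1/(8N)$. Throughout, we enlarge $N$ when necessary by first adding unused variables to $\phi$.

### 4.1. Randomized Polynomial Time

**Theorem 4.2.** *Let $\epsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm approximates Problem 1 within $n^{1/3-\epsilon}$, even when $f$ is a matroid rank function and $g(X)=\min\{|X|,k\}$.*

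*Proof.* Fix $t>\max\{3,1/\epsilon\}$, and let $\phi$ be a circuit with $N$ inputs. Use the family (5) with $m=q=r$, $\theta=1$ and a uniformly random table $\pi$. Then $n=r^3$ and $k=r^2$. Put $\beta=rh^3$.

For $|X|\le2k$, inequality (4) bounds the right side of (6) by

$$r(4+\lambda+shN)\le\beta.$$

So Algorithm 1 is complete whenever $\pi$ is good. The gap is

$$G=r/h^3=n^{1/3-1/t}>n^{1/3-\epsilon}.$$

Compile Algorithm 2, with $\psi=\phi'$ and the table $\pi$ built in, into a circuit for $f$. This takes polynomial time. Run the assumed algorithm on $(f,g)$, stopping it at its time bound, and accept if it returns a certificate.

If $\phi$ is unsatisfiable, then $f=g$ for all random choices, and we never accept. If $\phi$ is satisfiable, then with probability at least $1/(16N)$ the table is good and $\phi'$ has a unique solution. In that event $f$ is planted by Lemma 4.1, and we accept with probability at least $2/3$ by Lemma 2.2. Repeating $O(N)$ times puts Circuit-SAT in RP. □

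### 4.2. Deterministic Polynomial Time

Without isolation we must lower the rank of many sets at once. Algorithm 2 would take a minimum of several functions $f_R$, which need not be submodular. We use instead the construction of Balcan & Harvey (2011), and show that its rank is efficiently computable when the sets are Reed–Solomon codewords.

**Theorem 4.3.** *Let $\epsilon>0$. Unless P = NP, no deterministic polynomial-time algorithm approximates Problem 1 within $n^{1/4-\epsilon}$, even when $f$ is a matroid rank function and $g(X)=\min\{|X|,k\}$.*

*Proof.* Let $A\subseteq\{0,1\}^N$ be the set of solutions of $\phi$, and let $h$ be the least power of two with $h\ge N$. For a fixed integer $t$, put

$$\tau=h^t,\qquad\beta=4h\tau,\qquad k=2h\tau^2,\qquad V=\mathbb F_k^2.$$

Let $R_a\subseteq V$ be the graph of $p_a=\sum_ja_jZ^{j-1}$. Each $R_a$ has $k$ elements, and two of them share fewer than $h$. For $J\subseteq A$, write $R(J)=\bigcup_{a\in J}R_a$, and define

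$$F(X,J)=|X\cup R(J)|-(k-\beta)|J|,$$

$$f(X)=\min\Big\{k,\ \min_{J\subseteq A,\ |J|\le\tau}F(X,J)\Big\}.\tag{7}$$

*Matroid property.* For $|J|\le2\tau$, inclusion–exclusion gives

$$F(X,J)\ge\beta|J|-h\binom{|J|}{2}\ge3h\tau|J|.\tag{8}$$

This exceeds $k$ when $|J|>\tau$. Hence allowing $|J|\le2\tau$ in (7) does not change $f$. Together with $F(X,\emptyset)=|X|$, inequality (8) also gives $f(\emptyset)=0$, $f(v)=1$ and $f\le g$. The function is integer-valued and monotone by definition.

Since $R(I\cup J)=R(I)\cup R(J)$ and $R(I\cap J)\subseteq R(I)\cap R(J)$, we have

$$F(X,I)+F(Y,J)\ge F(X\cup Y,I\cup J)+F(X\cap Y,I\cap J).\tag{9}$$

If $f(X),f(Y)<k$, apply (9) to minimizers $I$ and $J$. As $|I\cup J|\le2\tau$, this gives the submodular inequality. If either value equals $k$, the inequality follows from monotonicity and $f\le k$.

Thus $f$ is a matroid rank function. If $A$ is empty, then $f=g$. If $a\in A$, then $f(R_a)\le F(R_a,\{a\})=\beta$, so $f$ is planted.

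*Evaluation.* First let $|X|\le k$, and put

$$L=\{a\in A:|X\cap R_a|>3h\tau\}.$$

Let $J$ be an inclusion-minimal minimizer of the inner minimum in (7). For every $a\in J$,

$$0>F(X,J)-F(X,J\setminus a)=\beta-|R_a\cap(X\cup R(J\setminus a))|.$$

It follows that $|R_a\cap X|>\beta-h\tau=3h\tau$, so $J\subseteq L$. Moreover $|L|<\tau$, since $\tau$ members of $L$ would force $|X|\ge3h\tau^2-h\binom{\tau}{2}>k$. The inner minimum is therefore the unconstrained minimum of $F(X,\cdot)$ over the subsets of $L$.

The algorithm of Guruswami & Sudan (1999) takes $\ell$ distinct points of $\mathbb F_k^2$ and lists all polynomials of degree at most $h$ passing through more than $\sqrt{h\ell}$ of them. It runs deterministically in time polynomial in $\ell$ and $k$. Since $3h\tau>\sqrt{hk}$, we can compute $L$ by running it on $X$ and testing the candidates.

By (9), $F(X,\cdot)$ is submodular, so we can minimize it in polynomial time (Grötschel et al., 1981). This evaluates $f$ on sets of size at most $k$. For larger $X$, the matroid greedy algorithm finds the rank using only such sets.

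*Gap.* We have $G=h^t/2$ and $n=4h^{4t+2}$. For large enough $t$ and $N$, this gives $G>n^{1/4-\epsilon}$. By Lemma 2.2, the assumed algorithm returns a certificate exactly when $\phi$ is satisfiable. □

The other two parts of Lemma 2.2, applied to these reductions, give the following.

**Corollary 4.4.** *Let the functions be given by circuits, and fix $\epsilon>0$ and a rational $\kappa\in(0,1)$.*

1. *Unless NP = RP, neither SCSC nor SCSK has a randomized polynomial-time $[\sigma,\rho]$ algorithm with $\sigma/\rho\le n^{1/3-\epsilon}$.*
2. *Unless P = NP, no deterministic polynomial-time algorithm approximates Problem 1 within $1/(1-\kappa)-\epsilon$ when both curvatures are at most $\kappa$.*

The cover constraint in the first part is just $|X|\ge k$, so it also applies to the size-constrained minimization problem of Svitkina & Fleischer (2011).

The second part is tight. For non-empty $X$ we have $f(X)\ge(1-\kappa)\sum_{v\in X}f(v)$ and $g(X)\le\sum_{v\in X}g(v)$, so the best singleton achieves $1/(1-\kappa)$. In particular, the order of the curvature dependence in Theorem 3.6 of Bai et al. is optimal for fixed $\kappa$ and large $n$.

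### 4.3. Time Subquadratic in the Circuit Size

The random sets of Section 3.1 give the gap $n^{1/2-\epsilon}$, but we cannot decode them efficiently when the messages are long. Decoding is itself a satisfiability problem, however. We split the variables into halves and encode only the first. Evaluating $f$ then requires two kinds of search: decoding the first half, and completing it with the second. Each involves only half of the variables, so both can be done recursively.

**Theorem 4.5.** *Let $\epsilon>0$ and $c\ge1$. Suppose a randomized multitape Turing machine approximates Problem 1 on matroid rank functions within $n^{1/2-\epsilon}$ in time $\mathrm{poly}(n)\,S^c$. Then, for every $\delta>\log_2c$, satisfiability of circuits with $N$ inputs and $M\ge N$ gates is decided by circuits of size $M^{O(N^\delta)}$.*

*Proof.* Let $B(N,M)$ be the least size of a circuit that decides satisfiability for all circuits with $N$ inputs and at most $M$ gates. Put $\gamma=2^\delta>c$. We show that there is a constant $b\ge1$ such that, for all sufficiently large powers of two $N$ and all $M\ge N$,

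$$B(N,M)\le M^{O(1)}\,B(N/2,\,M+N^b)^{\gamma}.\tag{10}$$

Let $D$ be a deciding circuit of size $B'=B(N/2,M+N^b)$.

*Set family.* Fix an integer $t>\max\{1,1/\epsilon\}$. Apply Lemma 3.1 with $\Sigma=\{0,1\}^{N/2}$, $m=q=k=N^t$ and $\theta=1$. A random polynomial of degree less than $k^3$ over the field of size $2^{N/2}k$, truncated to $\log_2k$ output bits, supplies the required independence. Hence some good table is computed by a circuit of size $\mathrm{poly}(N)$. Fix such a table.

Put $V=[k]^2$, $R_a=C_a$ and $\beta=N$. The gap is $k/N=n^{1/2-1/(2t)}>n^{1/2-\epsilon}$. For $|X|\le2k$, the right side of (3) is at most $N/2+6\le\beta$. So fewer than $k^2$ strings $a$ satisfy $|X\cap R_a|>\beta$.

*The function.* Given $\phi$, form $\phi'$ by isolation and write its inputs as $(a,z)$, with $N/2$ bits each. Use Algorithm 2 with the predicate

$$\psi(a)=\exists z\ \phi'(a,z).$$

One call to $D$ evaluates $\psi$.

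To list the strings with $|X\cap R_a|>\beta$, repeatedly find the lexicographically next one by binary search. Each question asks whether an interval contains such a string. This is a satisfiability instance with $N/2$ inputs and $\mathrm{poly}(N)$ gates, so $D$ answers it if $b$ is large enough. The whole list takes $O(k^2N)$ calls.

Since $D$ is always correct, this listing procedure is complete. Algorithm 2 thus becomes a single circuit of size $M^{O(1)}B'$ whose inputs are $X$ and the description of $\phi'$. Inserting the bits of $\phi'$ as constants into its fixed description gives a description of $f$. The resulting instance has length $S\le M^{O(1)}B'\log(2B')$.

*Deciding $\phi$.* A multitape machine running for $T$ steps is simulated by a circuit of size $O(T\log T)$ (Pippenger & Fischer, 1979). We run the assumed machine on $(f,g)$ up to its time bound and test whether its output is a certificate. As $\gamma>c$, this takes a randomized circuit of size $M^{O(1)}(B')^\gamma$.

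By Lemmas 4.1 and 2.2, it never accepts an unsatisfiable $\phi$, and it accepts a satisfiable one with probability at least $1/(12N)$. There are $2^{O(M\log M)}$ possible inputs. After $M^{O(1)}$ repetitions, some fixed choice of the random bits is therefore correct for all of them. This proves (10).

*Solving the recurrence.* Pad $N$ to a power of two. During the recursion the gate bound stays below $M+2N^b=M^{O(1)}$. Once the number of inputs is constant, exhaustive search has size $M^{O(1)}$. Since $\gamma>1$,

$$\log B(N,M)\le O(\log M)\sum_{i=0}^{\log_2N}\gamma^i=O(N^\delta\log M).\qquad\square$$

For $c<2$ we may take $\delta<1$, which gives the third row of the table. If $c$ can be taken arbitrarily close to $1$, every language in NP has circuits of size $2^{O(\ell^\delta)}$ on inputs of length $\ell$, for every $\delta>0$. Neither conclusion follows from the recently announced subexponential algorithms for 3SAT, whose stated time bound is $2^{N^{1-o(1)}}$ (see Alman et al., 2026).

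The instances in this proof may have $S$ superpolynomial in $n$, which is why $c$ matters. A multitape machine evaluates a circuit in time $S\,\mathrm{polylog}\,S$ (Pippenger, 1977). On matroid instances, every polynomial-time value-oracle algorithm therefore meets the time bound for every $c>1$. This includes ELLIPSOIDAPPROX.

## 5. Non-Monotone $f$ and $g$

Bai et al. also express normalized cuts as a ratio of symmetric submodular functions. We consider unit vertex weights and allow any non-negative symmetric submodular numerator:

$$\text{Problem 2: given a circuit for } f,\ \text{ solve }\ \min_{\emptyset\subset X\subset V}\frac{n\,f(X)}{|X|\,(n-|X|)}.\tag{11}$$

This is the uniform submodular sparsest cut problem, for which Svitkina & Fleischer (2011) give an $O(\sqrt{n/\log n})$-approximation.

**Theorem 5.1.** *Let $\epsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm approximates Problem 2 within $n^{1/3-\epsilon}$.*

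*Proof.* Fix $t>\max\{3,1/\epsilon\}$. Use the family (5) with $m=r^2$, $q=2$, $\theta=1/r$ and a random table. Then $n=2r^3$ and $|R_a|=n/2$. Put $\beta=2r^2h^3$. By (4), the right side of (6) is at most

$$|X|/2+r^2(1+\lambda+shN)\le|X|/2+\beta/2.\tag{12}$$

Write $\bar X=V\setminus X$. Following Svitkina & Fleischer, define

$$c_0(X)=\min\{|X|,|\bar X|\},\qquad c_R(X)=\min\{c_0(X),\ \beta+|X\triangle R|,\ \beta+|\bar X\triangle R|\}.$$

Both are symmetric, and $c_0$ is submodular because it is concave in $|X|$. For $c_R$, join a new vertex to all of $R$ and another to all of $\bar R$ by unit edges. Join the two new vertices by an edge of weight $\beta$. Then $c_R(X)$ is the minimum cut value over the four placements of the new vertices. Minimizing a submodular function over some of its variables preserves submodularity, so $c_R$ is submodular.

Our circuit runs Algorithm 1 on each $Y\in\{X,\bar X\}$. It returns the minimum of $c_0(X)$ and the values $\beta+|Y\triangle R_a|$, over the listed $a$ that satisfy $\phi'$.

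If $\phi$ is unsatisfiable, the circuit computes $c_0$, and every set has objective value at least $1$.

Suppose the table is good and $\phi'$ has the unique solution $a$. Since $|Y\triangle R_a|=|Y|+n/2-2|Y\cap R_a|$ and $c_0\le n/2$, the inequality $\beta+|Y\triangle R_a|<c_0(X)$ forces $|Y\cap R_a|>|Y|/2+\beta/2$. By (12), $a$ is then listed. So the circuit computes $c_{R_a}$, and $R_a$ has objective value at most

$$4\beta/n=4h^3/r=4\,(n/2)^{-1/3+1/t}.$$

For large $N$, an $n^{1/3-\epsilon}$-approximation therefore returns a set of value below $1$. Accepting exactly on such sets puts Circuit-SAT in RP, as in Theorem 4.2. □

## 6. The Remaining Gap

We do not know whether Problem 1 is hard within $n^{1/2-\epsilon}$ for all polynomial-time algorithms. By Lemma 4.1, it would suffice to construct, for each $\epsilon>0$, an efficiently encodable family of $2^N$ sets with $n=\mathrm{poly}(N)$, gap at least $n^{1/2-\epsilon}$ and a complete polynomial-time listing procedure.

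Our concatenation needs $\beta\ge r$ to handle an overlap spread over all positions, and $\beta\ge m$ to handle one concentrated at a single position. It also needs $\beta\ge k/q$ to exceed the overlap that occurs by chance. Since $k=rm$, its gap is at most $\min\{r,m,q\}\le n^{1/3}$, so a larger exponent requires a different construction or decoder.
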